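# A Short Proof of the Envy-Efficiency Tradeoff in Sequential Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed stock of divisible resources must be shared among individuals who arrive over $T$ rounds. Sinclair, Jain, Banerjee and Yu showed that counterfactual envy of order $1/\sqrt T$ is unavoidable, that keeping envy below $L_T$ wastes about $\min\{\sqrt T,1/L_T\}$ units, and that their algorithm Guarded-Hope attains these rates. We give a short, self-contained proof in their setting: independent, bounded, nondegenerate arrivals, linear utilities, and budgets of order $T$.

The three lower bounds (one resource, one type, small $L_T$) are special cases of a single inequality. The upper bound (finitely many resources and types, bounded $L_T$) needs neither an estimate of the algorithm's switching time nor monotonicity of market equilibria. Our lower bounds have no logarithmic loss, and a different choice of confidence terms removes $\log T$ from the upper bound as well.

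## 1 Introduction

A mobile food pantry sets out with $B$ units of food and makes $T$ stops. At stop $t$ it finds $N_t$ people and must fix their ration before seeing the later crowds. If the total $N=\sum_tN_t$ were known, everyone would receive $B/N$. Since it is not, the pantry can keep the ration steady and return with food left over, or adjust the ration as it goes and treat people unequally.

Sinclair, Jain, Banerjee and Yu [11] determined the rate of exchange between these two losses. This note gives a simpler proof of their theorem.

### 1.1 Overview of our Contributions

There are three measures of performance, defined in Section 3. Counterfactual envy $\Delta_{EF}$ is the distance in utility from the fair allocation in hindsight. Hindsight envy $\mathrm{Envy}$ compares individuals with one another. The waste $\Delta_{\rm eff}$ is the stock left at the end.

**Informal Theorem 1** ([11]; see Theorems 4.3 and 7.1). *Let the arrival counts be independent, bounded and at least one, with variances bounded away from zero. Let utilities be linear and budgets be of order $T$. With one resource, one type and $T$ large, every online algorithm satisfies the following with probability at least $3/4$ in each case.*

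- **1.** $\Delta_{EF}\gtrsim1/\sqrt T$.
- **2a.** *If $\Delta_{EF}\le L_T=o(1)$ with probability at least $7/8$, then $\Delta_{\rm eff}\gtrsim\min\{\sqrt T,1/L_T\}$.*
- **2b.** *If $\mathrm{Envy}\le L_T=o(1)$ with probability at least $7/8$, then $\Delta_{\rm eff}\gtrsim\min\{\sqrt T,1/L_T\}$.*

*With finitely many resources and types, and any $0\le L_T=O(1)$:*

- **3.** *With probability at least $1-\delta$, Guarded-Hope has*
$$\mathrm{Envy}\le L_T,\qquad \Delta_{EF}\lesssim\max\{1/\sqrt T,L_T\},\qquad \Delta_{\rm eff}\lesssim\min\{\sqrt T,1/L_T\}.$$

Here $\gtrsim$ hides problem-dependent constants, and $\lesssim$ also hides powers of $\log(T/\delta)$. The proofs in [11] likewise take one resource and one type for the lower bounds, and $L_T=o(1)$ for the bounds on waste. Appendix A compares the explicit statements.

The argument differs from the original in three places.

**One lower bound replaces three.** If envy and waste are both small, then the remaining stock divided by the first ration predicts the remaining demand. That demand is independent of the past, so it cannot be predicted well. Parts 1, 2a and 2b follow by substituting parameters. We need no confidence interval for $B/N$ and no Berry–Esseen theorem.

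**The switching time need not be located.** The longest step in the original analysis of Guarded-Hope [11, Lemma 7.3] shows that its last small ration occurs within about $L_T^{-2}$ rounds of the end. We drop this step. If $m$ rounds follow that ration, the algorithm holds a surplus of order at most $\sqrt m$, and the larger rations then use up order $L_Tm$ of it. For every $m$ we have $\sqrt m-L_Tm\le1/(4L_T)$.

**Sensitivity follows from two price inequalities.** The original compares fair allocations for different populations through the invariant of an ascending-price algorithm. We evaluate each allocation at the other's prices and add the two inequalities.

Beyond elementary calculus and probability, the proof uses only Lagrange multipliers and Hoeffding's inequality.

## 2 Related Work

**The envy-efficiency tradeoff.** The model, the theorem and the algorithm are from [11], whose numbering we cite from the arXiv version. We know of no other proof of the whole theorem. Later work treats a single perishable resource [1], replenishments [9], and a Markov decision formulation [5].

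We retain several ideas from [11]. In the lower bound, these are the focus on the last $L_T^{-2}$ or so rounds, the independence of stock and future demand, and the elementary comparisons between the two kinds of envy. In the upper bound, they are the induction showing that stock never runs out and the decomposition at the last small ration. Our inequality (6) is essentially an intermediate step of their proof. We keep a negative term that is discarded there, and this makes their switching lemma unnecessary.

**Sensitivity of market equilibria.** The monotonicity argument in [11] builds on Devanur et al. [2]. Segal-Halevi and Sziklai [10] prove population monotonicity of the Nash-optimal rule in cake cutting. Yang, Kumar and Kroer [13] study the stability of welfare maximizers when items are added. Adding two optimality conditions, as we do, is a standard way to prove stability in convex optimization.

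**Probabilistic tools.** Lemma 4.1 is a classical bound of Kolmogorov–Rogozin type, and we prove it by Esseen's Fourier method [4]. Arguing from the last visit to a boundary is familiar from queueing theory [8]. The linear confidence bounds in Corollary 7.3 are also standard; see [7].

## 3 Preliminaries

### 3.1 Model and Assumptions

There are $K$ resources, with budgets $B=(B_1,\dots,B_K)>0$, and a finite set $\Theta$ of types. Type $\theta$ has utility $u(y,\theta)=\langle w_\theta,y\rangle$, where $w_\theta\in\mathbb R_+^K\setminus\{0\}$.

In round $t$ the algorithm observes the counts $(N_{t,\theta})_\theta$ and gives each individual of type $\theta$ a bundle $X_{t,\theta}\in\mathbb R_+^K$. It may randomize, and it must respect $\sum_{t,\theta}N_{t,\theta}X_{t,\theta}\le B$. We write $N_{>t,\theta}=\sum_{t'>t}N_{t',\theta}$, $N_\theta=N_{>0,\theta}$ and $N=\sum_\theta N_\theta$.

**Assumptions.** The counts are independent, and
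$$1\le N_{t,\theta}\le M,\qquad \operatorname{Var}N_{t,\theta}\ge\sigma^2>0.$$
In the notation of [11], one can take $M=\mu_{\max}+\rho_{\max}$ and $\sigma=\sigma_{\min}$. Only the lower bounds use the variance condition. The numbered results below hold for every $B>0$.

### 3.2 Fairness and Efficiency in Offline Allocations

For a population $n\in\mathbb R_{>0}^\Theta$, let $x(n)$ solve the Eisenberg–Gale program [3]
$$\max_{x\ge0}\ \sum_\theta n_\theta\log u(x_\theta,\theta)\qquad\text{subject to}\qquad\sum_\theta n_\theta x_\theta\le B.$$
Utilities are nondecreasing, so we can choose a solution that exhausts $B$. Put $v_\theta(n)=u(x_\theta(n),\theta)>0$. The following facts are classical [3, 12].

**Proposition 3.1.** *There is a price vector $p\ge0$ such that $\langle p,B\rangle=\sum_\theta n_\theta$ and*
$$u(y,\theta)\le v_\theta(n)\,\langle p,y\rangle\qquad\text{for all }y\ge0\text{ and all }\theta.\tag{1}$$
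*Moreover, no type prefers another type's bundle, or the equal share $B/\sum_\theta n_\theta$, to its own bundle.*

*Proof.* Let $p$ be a Lagrange multiplier for the budget constraint. Then $x_\theta$ maximizes $\log u(y,\theta)-\langle p,y\rangle$ over $y\ge0$. Optimality along the ray through $x_\theta$ gives $\langle p,x_\theta\rangle=1$, and hence $\langle p,B\rangle=\sum_\theta n_\theta$. Any other bundle of utility $v_\theta(n)$ costs at least $1$, which gives (1) by scaling. The bundles in the last assertion all cost $1$, so it follows from (1). ∎

### 3.3 Approximate Fairness and Efficiency in Online Allocations

**Definition 3.2** ([11]). Let $v^{\rm opt}=v\big((N_\theta)_\theta\big)$. Define
$$\Delta_{EF}=\max_{t,\theta}\big|u(X_{t,\theta},\theta)-v^{\rm opt}_\theta\big|,\qquad \mathrm{Envy}=\max_{t,t',\theta,\theta'}\big(u(X_{t',\theta'},\theta)-u(X_{t,\theta},\theta)\big),$$
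$$\Delta_{\rm eff}=\Big\|B-\sum_{t,\theta}N_{t,\theta}X_{t,\theta}\Big\|_1,\qquad \Delta_{\rm prop}=\max_{t,\theta}\big(u(B/N,\theta)-u(X_{t,\theta},\theta)\big).$$

Proposition 3.1 gives $\Delta_{\rm prop}\le\Delta_{EF}$.

## 4 Uncertainty Principles

As in [11, Section 4], take one resource, one type and $u(X)=X$. Then $v^{\rm opt}=B/N$ and $\mathrm{Envy}=\max_{t,t'}|X_t-X_{t'}|$. Put $b=B/(MT)$, so that $B/N\ge b$ always.

We first show that the demand in $m$ rounds is unlikely to fall in a given interval much shorter than $\sqrt m$.

**Lemma 4.1** (Anti-concentration). *Let $S$ be the sum of $m$ of the counts $N_t$. For all $y\in\mathbb R$ and $r\ge M$,*
$$\mathbb P(|S-y|\le r)\le\frac{5r}{\sigma\sqrt m}.$$

*Proof.* We use $\cos z\le1-z^2/3$ for $|z|\le1$. If $N_t'$ is an independent copy of $N_t$ and $|s|\le1$, then
$$\big|\mathbb E\,e^{isN_t/r}\big|^2=\mathbb E\cos\big(s(N_t-N_t')/r\big)\le e^{-2\sigma^2s^2/(3r^2)}.$$
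The function $f(z)=\int_{-1}^1(1-|s|)e^{isz}\,ds=2(1-\cos z)/z^2$ is nonnegative, and it is at least $2/3$ on $[-1,1]$. Therefore
$$\mathbb P(|S-y|\le r)\le\frac32\,\mathbb E f\Big(\frac{S-y}{r}\Big)\le\frac32\int_{\mathbb R}e^{-m\sigma^2s^2/(3r^2)}\,ds=\frac{3\sqrt{3\pi}}2\cdot\frac r{\sigma\sqrt m}.\qquad∎$$

**Theorem 4.2** (Joint Uncertainty Principle). *Let $0<c\le1/2$ and $1/c\le h\le\sqrt T$. Every online algorithm satisfies*
$$\mathbb P\big(\mathrm{Envy}\le b/h\ \text{ and }\ \Delta_{\rm eff}\le cbh\big)\le15M\sqrt c/\sigma.$$

*Proof.* Choose units so that $b=1$. Let $m=\lceil ch^2\rceil$. Since $ch^2\ge2$, we have $m<2ch^2\le T$.

Let $S$ be the demand in the last $m$ rounds, let $R$ be the stock just before them, and let $Y=\max\{X_1,1\}$. The algorithm is online, so $(R,Y)$ is independent of $S$.

The average ration per person is $(B-\Delta_{\rm eff})/N\ge1-\Delta_{\rm eff}/N$. Every $X_t$ is within $\mathrm{Envy}$ of this average and also of $X_1$. Hence
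$$-\mathrm{Envy}-\Delta_{\rm eff}/N\le X_t-Y\le\mathrm{Envy}.$$
The stock $R$ is either handed out or wasted, so
$$R-YS=\Delta_{\rm eff}+\sum_{t>T-m}N_t(X_t-Y).$$
Since $Y\ge1$ and $S\le N$, it follows that
$$|S-R/Y|\le\Delta_{\rm eff}+S\cdot\mathrm{Envy}.\tag{2}$$

On the event in the theorem, the right side of (2) is at most $ch+Mm/h\le3Mch$. Condition on $(R,Y)$ and apply Lemma 4.1 with $y=R/Y$ and $r=3Mch\ge M$. As $\sqrt m\ge h\sqrt c$, the result follows. ∎

This contains parts 1, 2a and 2b of Informal Theorem 1. Throughout, we read $1/0$ as $\infty$.

**Theorem 4.3** (Statistical and Envy-Efficiency Uncertainty Principles). *Fix $\eta\in(0,1)$, put $c=(\eta\sigma/(15M))^2$, and let $T\ge c^{-2}$ and $0\le L_T\le cb/2$. Every online algorithm satisfies the following.*

- **1.** *With probability at least $1-\eta$, we have $\Delta_{EF}>cb/(M\sqrt T)$.*
- **2a.** *If $\mathbb P(\Delta_{EF}\le L_T)\ge1-\alpha$, then $\Delta_{\rm eff}>cb\min\{\sqrt T,b/(2L_T)\}$ with probability at least $1-\alpha-\eta$.*
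- **2b.** *If $\mathbb P(\mathrm{Envy}\le L_T)\ge1-\alpha$, the same conclusion holds.*

*Proof.* Since $\sigma\le M$, we have $c\le1/2$, and the bound in Theorem 4.2 equals $\eta$. Also
$$\mathrm{Envy}\le2\Delta_{EF},\qquad\Delta_{\rm eff}=\sum_tN_t(B/N-X_t)\le MT\Delta_{EF}.$$
Thus $\Delta_{EF}\le cb/(M\sqrt T)$ implies the event of Theorem 4.2 with $h=\sqrt T$. This proves 1.

For 2a and 2b take $h=\min\{\sqrt T,b/(2L_T)\}\ge1/c$. Either hypothesis gives $\mathrm{Envy}\le2L_T\le b/h$ with probability at least $1-\alpha$. By Theorem 4.2, the part of this event on which $\Delta_{\rm eff}\le cbh$ has probability at most $\eta$. ∎

## 5 Sensitivity of the Counterfactual Optimal Fair Allocation

We return to general $K$ and $\Theta$, and put
$$U=\max_\theta u(B,\theta)/T.$$
If $n_\theta\ge T$, then $x_\theta(n)\le B/T$, so $v_\theta(n)\le U$.

**Lemma 5.1** (Sensitivity). *If $n_\theta,n'_\theta\ge T$ for all $\theta$, then*
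$$\|v(n)-v(n')\|_\infty\le U\|n-n'\|_2/T.$$

*Proof.* Write $v=v(n)$ and $v'=v(n')$, and let $p$ be the prices for $n$. By (1),
$$\sum_\theta n'_\theta\frac{v'_\theta}{v_\theta}\le\sum_\theta n'_\theta\langle p,x_\theta(n')\rangle=\langle p,B\rangle=\sum_\theta n_\theta.$$
Add the same inequality with $n$ and $n'$ exchanged, and subtract $2\sum_\theta\sqrt{n_\theta n'_\theta}$ from both sides. This gives
$$\sum_\theta\frac{\big(\sqrt{n_\theta}\,v_\theta-\sqrt{n'_\theta}\,v'_\theta\big)^2}{v_\theta v'_\theta}\le\sum_\theta\big(\sqrt{n_\theta}-\sqrt{n'_\theta}\big)^2=:H^2.$$
Since $v_\theta,v'_\theta\le U$, we obtain
$$\sqrt T\,|v_\theta-v'_\theta|\le\big|\sqrt{n_\theta}\,v_\theta-\sqrt{n'_\theta}\,v'_\theta\big|+\big|\sqrt{n'_\theta}-\sqrt{n_\theta}\big|\,v'_\theta\le2UH.$$
Finally, $H\le\|n-n'\|_2/(2\sqrt T)$. ∎

## 6 Guarded-Hope

We recall [11, Algorithm 1]. It takes confidence terms $\mathrm{Conf}_{t,\theta}\ge0$ for $0\le t\le T$, and forms the following forecasts of the demand $N_{>t,\theta}$:
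$$F_{0,\theta}=\Big(1+\max_{\theta'}\frac{\mathrm{Conf}_{0,\theta'}}{\mathbb EN_{\theta'}}\Big)\mathbb EN_\theta,\qquad F_{t,\theta}=\mathbb EN_{>t,\theta}+\mathrm{Conf}_{t,\theta}\quad(t\ge1).$$

**Guardrails.** The lower and upper guardrails are
$$\underline X=x(F_0),\qquad\overline X=(1+\varepsilon)\underline X,\qquad\text{where }\varepsilon=L_T/U.$$
In [11], $\overline X$ is defined by solving the Eisenberg–Gale program for a population of the form $F_0/(1+\varepsilon)$. By scaling, this is the same construction. Only the conversion from $L_T$ to $\varepsilon$ differs, and our analysis covers every $\varepsilon\ge0$ (see Appendix A).

**Algorithm description.** Each resource $k$ is handled separately. Let $I_t$ be its stock after round $t$, and put
$$D_t=\sum_\theta N_{t,\theta}\underline X_{\theta,k},\qquad R_t=\sum_\theta F_{t,\theta}\underline X_{\theta,k}.$$
Thus $D_t$ is the cost of serving round $t$ at the lower guardrail, and $R_t$ is the reserve for later rounds. Note that $I_0=B_k=R_0$. In round $t$, the algorithm uses the first rule that applies.

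1. If $I_{t-1}<D_t$, split the stock equally among those present.
2. If $I_{t-1}-(1+\varepsilon)D_t\ge R_t$, give $\overline X_{\theta,k}$ to each individual of type $\theta$.
3. Otherwise, give $\underline X_{\theta,k}$ to each individual of type $\theta$.

## 7 Envy and Efficiency Bound for Guarded-Hope

Let $\mathcal E$ be the event that $|N_{>t,\theta}-\mathbb EN_{>t,\theta}|\le\mathrm{Conf}_{t,\theta}$ for all $0\le t\le T$ and all $\theta$.

**Theorem 7.1.** *Suppose that $\mathbb P(\mathcal E)\ge1-\delta$ and $\mathrm{Conf}_{t,\theta}\le\xi\sqrt{T-t+1}$ for all $t,\theta$. Put $a=2M\xi$. For every $L_T\ge0$, with probability at least $1-\delta$, Guarded-Hope satisfies*
$$\mathrm{Envy}\le L_T,\qquad\Delta_{\rm prop}\le\Delta_{EF}\le L_T+aU\sqrt{2|\Theta|/T},$$
$$\Delta_{\rm eff}\le\frac{\|B\|_1}T\left(\min\Big\{a\sqrt{T+1},\ \frac{a^2U}{4L_T}\Big\}+\frac{(M+1)L_T}U\right).$$

Hoeffding's inequality [6] says that a sum of $m$ independent variables in $[0,M]$ differs from its mean by more than $y$ with probability at most $2e^{-2y^2/(mM^2)}$. By a union bound, the hypotheses hold for
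$$\mathrm{Conf}_{t,\theta}=\xi\sqrt{T-t+1},\qquad\xi=M\sqrt{\log(2T|\Theta|/\delta)/2}.$$
When $L_T=O(1)$, we also have $L_T=O(\min\{\sqrt T,1/L_T\})$. So the theorem gives part 3 of Informal Theorem 1, together with the proportionality guarantee of [11, Theorem 7.1].

The proof rests on a statement about a single sample path.

**Lemma 7.2.** *Suppose that $F_{t,\theta}\ge N_{>t,\theta}$ for all $0\le t\le T$ and all $\theta$, and let*
$$G=\max_{t,\theta}\big(F_{t,\theta}-N_{>t,\theta}-\varepsilon(T-t)\big).$$
*Then*
$$\mathrm{Envy}\le\varepsilon U,\qquad\Delta_{EF}\le\varepsilon U+\frac UT\big\|F_0-(N_\theta)_\theta\big\|_2,\qquad\Delta_{\rm eff}\le\frac{\|B\|_1}T(G+\varepsilon M).\tag{3}$$

*Proof.* **The stock suffices.** Fix $k$ and write $D_{>t}=\sum_{t'>t}D_{t'}$, so that $R_t\ge D_{>t}$. We claim that $I_t\ge D_{>t}$ for all $t$. This holds at $t=0$, since $I_0=R_0$. If it holds at $t-1$, then rule 1 does not apply in round $t$. Rule 2 leaves $I_t\ge R_t\ge D_{>t}$, and rule 3 subtracts $D_t$ from both sides. This proves the claim. Rule 1 is therefore never used, and
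$$\underline X_\theta\le X_{t,\theta}\le(1+\varepsilon)\underline X_\theta\qquad\text{for all }t,\theta.\tag{4}$$

**Envy.** We have $F_{0,\theta}\ge N_\theta\ge T$, so $v_\theta(F_0)\le U$. By (4) and Proposition 3.1, for all $t,t',\theta,\theta'$,
$$u(X_{t,\theta},\theta)\ge v_\theta(F_0),\qquad u(X_{t',\theta'},\theta)\le(1+\varepsilon)\,u(\underline X_{\theta'},\theta)\le v_\theta(F_0)+\varepsilon U.\tag{5}$$
This proves the first bound in (3). The second follows from (5) with $\theta'=\theta$ and Lemma 5.1.

**Waste.** Fix $k$ and put $s=\sum_\theta\underline X_{\theta,k}$. Then $s\le D_t\le Ms$ and $sT\le R_0=B_k$. Let $\tau$ be the last round that uses rule 3, or $0$ if there is none.

If $\tau\ge1$, the test in rule 2 failed in round $\tau$, so $I_\tau=I_{\tau-1}-D_\tau<R_\tau+\varepsilon D_\tau$. If $\tau=0$, then $I_\tau=R_\tau$. In both cases $I_\tau\le R_\tau+\varepsilon Ms$. Every later round uses rule 2, so
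$$I_T=I_\tau-(1+\varepsilon)D_{>\tau}\le(R_\tau-D_{>\tau})-\varepsilon s(T-\tau)+\varepsilon Ms\le s(G+\varepsilon M).\tag{6}$$
Taking $t=T$ in the definition of $G$ shows that $G\ge0$. We may therefore replace $s$ by $B_k/T$ and sum over $k$. ∎

*Proof of Theorem 7.1.* Since $T\le\mathbb EN_\theta\le MT$, the margin $F_{0,\theta}-\mathbb EN_\theta$ lies between $\mathrm{Conf}_{0,\theta}$ and $M\max_{\theta'}\mathrm{Conf}_{0,\theta'}$. So on $\mathcal E$,
$$0\le F_{0,\theta}-N_\theta\le2M\max_{\theta'}\mathrm{Conf}_{0,\theta'},\qquad0\le F_{t,\theta}-N_{>t,\theta}\le2\,\mathrm{Conf}_{t,\theta}\quad(t\ge1).\tag{7}$$
Thus Lemma 7.2 applies, with $F_{t,\theta}-N_{>t,\theta}\le a\sqrt{T-t+1}$ for all $t\ge0$. It follows that $\|F_0-(N_\theta)_\theta\|_2\le a\sqrt{2|\Theta|T}$ and
$$G\le\varepsilon+\max_{1\le m\le T+1}\big(a\sqrt m-\varepsilon m\big)\le\varepsilon+\min\Big\{a\sqrt{T+1},\ \frac{a^2}{4\varepsilon}\Big\}.$$
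Substitute these bounds and $\varepsilon=L_T/U$ into (3). ∎

This completes the proof of Informal Theorem 1. The rest of the section records further consequences of Lemma 7.2.

**Removing the logarithm.** The definition of $G$ tolerates forecast errors that grow linearly in $T-t$. Confidence terms of that shape avoid the union bound over rounds.

**Corollary 7.3.** *Let $\delta\in(0,1)$, $\ell=\log(4|\Theta|/\delta)$ and $\lambda=\max\{\varepsilon,T^{-1/2}\}$. Run Guarded-Hope with*
$$\mathrm{Conf}_{0,\theta}=M\sqrt{T\ell},\qquad\mathrm{Conf}_{t,\theta}=\frac{\lambda(T-t)}2+\frac{M^2\ell}{4\lambda}\quad(t\ge1).$$
*Then, with probability at least $1-\delta$, we have $\mathrm{Envy}\le L_T$ and*
$$\Delta_{EF}\le L_T+2M^2U\sqrt{\frac{|\Theta|\ell}T},\qquad\Delta_{\rm eff}\le\frac{\|B\|_1}T\left(2M^4\ell\min\Big\{\sqrt T,\frac U{L_T}\Big\}+\frac{ML_T}U\right).$$

*Proof.* Fix $\theta$, and let $Z_m$ be the centered sum of its last $m$ counts. Hoeffding's lemma gives $\mathbb Ee^{q(N_{t,\theta}-\mathbb EN_{t,\theta})}\le e^{q^2M^2/8}$ for all real $q$. Hence $\exp(qZ_m-q^2M^2m/8)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever exceeds $e^\ell$ is at most $e^{-\ell}$. Taking $q=\pm4\lambda/M^2$ handles all $t\ge1$, and Hoeffding's inequality handles $t=0$. Thus $\mathbb P(\mathcal E)\ge1-4|\Theta|e^{-\ell}=1-\delta$.

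On $\mathcal E$, (7) bounds the terms of $G$ with $t\ge1$ by
$$(\lambda-\varepsilon)T+\frac{M^2\ell}{2\lambda}\le\frac{1+M^2\ell/2}{\lambda}.$$
It bounds those with $t=0$ by
$$2M^2\sqrt{T\ell}-\varepsilon T\le\min\{2M^2\sqrt{T\ell},\ M^4\ell/\varepsilon\}.$$
Since $M,\ell\ge1$, we get $G\le2M^4\ell/\lambda$. Now apply (3), using $0\le F_{0,\theta}-N_\theta\le2M^2\sqrt{T\ell}$. ∎

**Generalizing the assumptions.** Lemma 7.2 uses no independence. It holds for any forecasts $F_t$ computed from the first $t$ rounds, such as the conditional forecasts for dependent arrivals discussed in [11, Section 7].

The upper bound also does not need linearity. Its proofs apply unchanged when each $u(\cdot,\theta)$ is continuous, concave, nondecreasing and homogeneous of degree one, with $u(B,\theta)>0$. In that setting $x(n)$ is still chosen to exhaust $B$, and waste still means undistributed stock.

## 8 Conclusion

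Both sides of the tradeoff compare the same two quantities. Over the last $m$ rounds, demand fluctuates by order $\sqrt m$, while an envy allowance of $L_T$ lets an algorithm adjust its consumption by order $L_Tm$. Inequality (2) shows that no algorithm can adjust by more, and inequality (6) shows that Guarded-Hope adjusts by that much. For one resource and one type, with $B=\Theta(T)$, $L_T=o(1)$ and a fixed small failure probability, Theorem 4.3 and Corollary 7.3 determine the optimal waste up to a constant factor: it is $\Theta(\min\{\sqrt T,1/L_T\})$.

## A Comparison with the Original Statements

The main theorem of [11] is stated up to problem-dependent constants. Our constants are different and are not optimized. For example, our bound on $\Delta_{EF}$ grows polynomially with $|\Theta|$. The other differences are as follows.

**Parts 2a and 2b.** For $\alpha<1/8$, Theorems 4.2 and 4.4 of [11] give waste of order $\min\{\sqrt T,1/L_T\}/\sqrt{\log T}$ with probability $1/12-o(1)$. Our Theorem 4.3 removes the logarithm and raises the probability to $1-\alpha-\eta$.

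**The constant in part 1.** Put $\beta=B/\mathbb EN$ and $\bar\mu=\mathbb EN/T$. For fixed $0<\alpha<1/2$, let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Theorem 4.1 of [11] states that $\Delta_{EF}\ge(\frac34z-o(1))\beta\sigma/\sqrt T$ with probability at least $\alpha$.

A factor $1/\bar\mu$ is lost in the last line of that proof, and it is needed. For identically distributed arrivals of variance $\sigma^2$, consider the constant ration $B/(\mathbb EN+y\sigma\sqrt T)$, given while stock lasts. By Chebyshev's inequality, it has $\Delta_{EF}\le(2y+o(1))\beta\sigma/(\bar\mu\sqrt T)$ with probability at least $1-y^{-2}$.

The corrected Gaussian constant follows for large $T$ from the central limit theorem. Let
$$d=\beta\sqrt{\operatorname{Var}N}/\mathbb EN\ge\beta\sigma/(\bar\mu\sqrt T).$$
The variable $(B/N_{>1}-\beta)/d$ is asymptotically standard normal and independent of $X_1$, and $B/N-B/N_{>1}=o(d)$. An interval of length $2z$ has normal measure at most $2\Phi(z)-1$. Hence $\mathbb P(\Delta_{EF}>zd)\ge2\alpha-o(1)$.

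**Calibration in part 3.** The formulas in [11, Theorem 5.2] amount to
$$\varepsilon=\frac{\kappa L_T}{1-\kappa L_T},\qquad\kappa=\frac{\|w\|_{\min}\|\beta\|_{\min}}{\|w\|_\infty^2}.$$
For $\kappa>0$ and $\kappa L_T\le1/2$, this $\varepsilon$ lies between $\kappa L_T$ and $2\kappa L_T$. Theorem 7.1, applied with $\varepsilon U$ in place of $L_T$, then gives the same rates, with $\mathrm{Envy}\le2\kappa UL_T$. The original proof also bounds envy by a multiple of $L_T$. Our choice $\varepsilon=L_T/U$ gives $\mathrm{Envy}\le L_T$ exactly and allows zero weights.

**The range of $L_T$ in part 3.** The statement in [11] names no range, while its proof assumes $L_T=o(1)$. Some restriction is necessary: once $\varepsilon$ is so large that rule 2 never applies, the waste stops depending on $L_T$. Theorem 7.1 holds for all $L_T\ge0$ and gives the stated rates whenever $L_T=O(1)$.
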